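# Monte Carlo pricing of Bermuda type derivatives with a basis that is correct only up to a bounded factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute exercise rules for bounded Bermudan payoffs from independent paths and $K$ bounded basis functions. Suppose that at each of $N$ dates the exercise premium, relative to the rule already computed for later dates, is a linear combination of the basis multiplied by an unknown function with values in $[1,\kappa]$. Least squares can then keep a positive error however many paths are used. We show that regression repeated on level sets finds an $\varepsilon$-optimal rule, in quasi-polynomial time for fixed $\kappa$. If the hypothesis holds only for the optimal premium, the same is true when $N$ is fixed, or under density and margin conditions. For statistical query methods we prove a lower bound, with two exercise dates, whose exponent matches ours up to an absolute constant when $1<\kappa\le2$.

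## 1 Introduction

Let $\{X_n\}_{n=0}^N$ be a Markov chain on a measurable space $E$, for instance a diffusion in $\mathbb R^D$ observed at the exercise dates. Let $\nu_n$ be the law of $X_n$, let $P_n$ be the transition kernel from date $n$ to date $n+1$, and let $g_n:E\to[0,1]$ be the discounted payoff. The value functions of the Bermuda type derivative satisfy
$$v_N=g_N,\qquad v_n=g_n\vee P_nv_{n+1}.$$
We may draw independent copies of the whole path. We do not know the kernels, and we cannot restart the chain from a state of our choice.

Measurable functions $H_0,\dots,H_{N-1}$ define an exercise rule by
$$\sigma_n=\min\{i\ge n;\ i=N\text{ or }H_i(X_i)>0\},\qquad U_n(x)=E[g_{\sigma_n}(X_{\sigma_n})\mid X_n=x].$$
Its *loss* is $\int(v_0-U_0)\,d\nu_0$. A rule with small loss yields the price by a further plain Monte Carlo run. We call
$$f_n=g_n-P_nU_{n+1},\qquad f_n^*=g_n-P_nv_{n+1}$$
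the *premium* of the rule and the *optimal premium*. We assume the following throughout.

**(A1)** $D_0,\dots,D_{N-1}$ are given measurable sets, and $f_n^*\le0$ outside $D_n$.

**(A2)** $\psi_{n,1},\dots,\psi_{n,K}$ are given measurable functions with $|\psi_{n,k}|\le1$ on $D_n$.

One may always take $D_n=E$ in (A1). For $B\ge1$ put $V_n=\{\sum_ka_k\psi_{n,k};\ \sum_k|a_k|\le B\}$. Our costs depend on $B$ only through $\log B$.

The method of Longstaff and Schwartz [20] fits continuation values by least squares on $D_n$. Kusuoka [18] bounded its error by a sum over the dates of sampling errors and of the $L^2$ distances from $P_nU_{n+1}$ to the span of the basis. He also observed, in the proof of Lemma 2(2) of [18], that the rule does not change when $H_n$ is multiplied by a positive function $\xi$. This suggests measuring the quality of a basis by
$$\delta_n(f;\kappa,q)=\inf\big\{\|1_{D_n}(f-\xi h)\|_{L^q(\nu_n)};\ h\in V_n,\ \xi\text{ measurable},\ 1\le\xi\le\kappa\big\}.$$
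No regularity is asked of $\xi$. Our question is whether an algorithm can profit from this freedom, and at what cost.

**Remark 1** (1) Write $x=(y,z)$ with $y\in\mathbb R$. Suppose that $c\le\partial f/\partial y\le c\kappa$ for some $c>0$, and that $f(b(z),z)=0$. Then $f=\xi\cdot c(y-b(z))$ with $1\le\xi\le\kappa$. If $c(y-\hat b(z))\in V_n$, then $\delta_n(f;\kappa,\infty)\le c\kappa\sup|b-\hat b|$. So the basis needs to approximate only the exercise boundary.

(2) Least squares does not achieve this. Let $\nu_n$ be uniform on $[-1,1]$, let the basis be $\{1,x\}$, and let $f(x)=x/4$ for $x\le0$ and $f(x)=x/2$ for $x>0$. Then $\delta_n(f;2,\infty)=0$. The least squares fit is $1/16+3x/8$, which exercises wrongly on $(-1/6,0)$.

The answer is governed by
$$\omega(\kappa)=\operatorname{arccosh}\frac{\kappa}{\kappa-1},\qquad\omega(1)=\infty.$$
This is of order $\log(2/(\kappa-1))$ for $1<\kappa\le2$, and of order $\kappa^{-1/2}$ for $\kappa\ge2$. We prove three results.

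- Let $m$ be the least positive odd integer not less than $\log(24N/\varepsilon)/\omega(\kappa)$. With high probability, our method gives a rule with loss at most $\varepsilon+120\kappa\sum_n\delta_n(f_n;\kappa,m+1)$. Its cost is polynomial in $(K+1)^m$, $N$, $\kappa$, $1/\varepsilon$ and $\log B$ (Theorem 7, Corollary 8). As in [18], the approximation term concerns the computed rule.
- If only the optimal premia have the form $\xi h$, the cost is still quasi-polynomial for fixed $\kappa$ in two cases. One is that $N$ is fixed. The other is that density and margin conditions hold (Theorem 9).
- For statistical query methods and $1<\kappa\le2$, cost $K^{c\log(1/\varepsilon)/\omega(\kappa)}$ is necessary when $\varepsilon$ is small and the dimension is large. For large $\kappa$, the exponent must be at least of order $\sqrt\kappa$ (Theorem 10).

The error bounds for regression methods known to us, such as [1], [5], [9] and [23], depend on an additive approximation error for continuation values. Direct optimization over exercise regions needs only a good boundary [2], but leads to problems that are NP-hard in general [14]. Regression near the boundary was proposed in [16]. The method of [4] needs no basis, but it restarts the chain.

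Our procedure is a variant of multicalibration by repeated regression on level sets [15], [11]. Calibration is used for decision problems in [13] and for single index models in [12]. Our weights are a soft form of outlier removal [8] and of Forster's transform [10]. Errors proportional to the optimality gap were considered for linear bandits in [19], where the proportion must be small in terms of the dimension. For $N=1$ our problem is related to classification with Massart noise; see [3] for algorithms and [7], [21] for lower bounds. Our lower bounds use moment matching and duality, as in [6] and [7]. The main new step is Lemma 4, which shows that calibration against polynomials of degree $m$ removes the effect of $\xi$ at a rate exponential in $m$.

## 2 Preliminary Results

The first lemma is Kusuoka's sign estimate, in the form we need.

**Lemma 2** Suppose that $H_n\le0$ outside $D_n$, and let $R_n=1_{D_n}(f_n^+-f_n1_{\{H_n>0\}})$. Then
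$$0\le v_n-U_n\le P_n(v_{n+1}-U_{n+1})+R_n.$$

**Proof.** We have $U_n\le v_n$, and hence $f_n^*\le f_n$. Also
$$U_n=P_nU_{n+1}+f_n1_{\{H_n>0\}},\qquad v_n=P_nv_{n+1}+(f_n^*)^+.$$
On $D_n$ we use $(f_n^*)^+\le f_n^+$. Outside $D_n$, the last term of each identity vanishes. ∎

We now treat a single date. Let $(X,Y)$ be a random pair with $|Y|\le1$. Let $\nu$ be the law of $X$, and let $f(x)=E[Y\mid X=x]$. Let $\psi_1,\dots,\psi_K$ be bounded by $1$, and define $V$ from them as above. We omit the argument $X$ inside expectations.

Fix integers $m,J\ge1$ and put $\gamma=1/J$. Let $M=\binom{K+m}{m}$. Let $\Phi(x)\in\mathbb R^M$ be the vector of all monomials of degree at most $m$ in the $\psi_k(x)$, divided by $\sqrt M$. Then $|\Phi|\le1$. Put
$$\Gamma=\sqrt M\,(6B/\gamma)^m,\quad\lambda=(\gamma/\Gamma)^2,\quad k_0=M\log_2(13/\lambda),\quad\theta=\frac{\gamma^2}{26k_0},\quad\tau=\frac{\gamma\theta}4.$$
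For an $M\times M$ matrix $A$ put
$$u_A=(1+|A\Phi|^2)^{-1/2},\qquad z_A=u_AA\Phi,$$
so that $|z_A|\le1$. The *cells* of a function $H:E\to[-1,1]$ are the $2J$ sets $\{(i-1)\gamma<H\le i\gamma\}$, $-J<i\le J$, with $\{H=-1\}$ joined to the lowest one.

Start from $H=0$ and repeat the following two steps. Each expectation in them is replaced by an estimate, marked with a hat.

*Step 1.* For each cell $G$, start from $A=\theta^{1/2}I$ and estimate $\Sigma=E[z_Az_A^{\top};G]$. If there is a unit vector $e$ with
$$e^{\top}(\hat\Sigma+\lambda AA^{\top})e<3\theta,$$
replace $A$ by $(I+ee^{\top})A$, estimate $\Sigma$ anew, and test again. When no such vector exists, call the matrix $A_G$.

*Step 2.* For each cell $G$, estimate $b_G=E[(Y-H)z_{A_G};G]$. If $|\hat b_G|\le3\tau$ for all cells, stop. Otherwise choose one cell with $|\hat b_G|>3\tau$, add $1_G\langle\hat b_G,z_{A_G}\rangle$ to $H$, truncate the result to $[-1,1]$, and return to Step 1.

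The test in Step 1 can be done by symmetric Gaussian elimination. Step 2 is a gradient step for a least squares problem on $G$. When the procedure stops, define $u$ by $u=u_{A_G}$ on each cell $G$.

**Lemma 3** Suppose that every entry of every estimate is within $\tau/M$ of the true value. Then each matrix in Step 1 is changed at most $k_0$ times, and $H$ is changed at most $\tau^{-2}$ times. At the end,
$$0<u\le1,\qquad E[1-u]\le\gamma,\tag{1}$$
and for every cell $G$ and every $\phi=\langle\beta,\Phi\rangle$ with $|\beta|\le\Gamma$,
$$\big|E[u(f-H)\phi;G]\big|\le\gamma E[u|\phi|;G]+\gamma^2.\tag{2}$$

**Proof.** The hypothesis gives $\|\hat\Sigma-\Sigma\|\le\theta$ in operator norm, and $|\hat b_G-b_G|\le\tau$.

When $A$ is changed, we have $e^{\top}\Sigma e<4\theta$ and $\lambda|A^{\top}e|^2<4\theta$. The change doubles $\det A$. Since $(I+ee^{\top})^2=I+3ee^{\top}$, it increases the squared Frobenius norm of $A$ by at most $12\theta/\lambda$. After $k$ changes, the inequality of arithmetic and geometric means, applied to the eigenvalues of $A^{\top}A$, gives
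$$4^{k/M}\le1+\frac{12k}{\lambda M}\le\frac{13}{\lambda}2^{k/M}.$$
So $k\le k_0$.

A change increases $\log(1+|A\Phi|^2)$ by at most $3\langle e,z_A\rangle^2$. The integral of this increase over $G$ is at most $12\theta$. Therefore
$$E[1-u_{A_G};G]\le E[\log(1+|A_G\Phi|^2);G]\le\theta+12\theta k_0\le\gamma^2/2.$$
Summing over the cells gives (1).

Truncation does not increase $|f-H|$. So a change of $H$ decreases $E[(f-H)^2]$ by at least
$$2\langle\hat b_G,b_G\rangle-|\hat b_G|^2\ge|\hat b_G|(|\hat b_G|-2\tau)\ge3\tau^2.$$
The initial value is at most $1$, which bounds the number of changes.

At the end we have $|b_G|\le4\tau=\gamma\theta$ and $\Sigma+\lambda A_GA_G^{\top}\ge2\theta I$. Let $y=(A_G^{\top})^{-1}\beta$. Then $u\phi=\langle y,z_{A_G}\rangle$ on $G$, and so
$$2\theta|y|^2\le E[u^2\phi^2;G]+\lambda|\beta|^2\le|y|\,E[u|\phi|;G]+\gamma^2.$$
One of the two terms on the right is at least $\theta|y|^2$. In either case $\theta|y|\le E[u|\phi|;G]+\gamma$. The left side of (2) equals $|\langle y,b_G\rangle|\le\gamma\theta|y|$, and (2) follows. ∎

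The error in (2) is relative to the $L^1$ norm of $\phi$. This allows us to use test functions that are very large on parts of a cell.

**Lemma 4** Suppose that $H$ and $u$ satisfy (1) and (2), and let $R=f^+-f1_{\{H>0\}}$. Let $j\le m$ be a positive odd integer. Write $f=\xi h+r$ with $h\in V$ and $1\le\xi\le\kappa$. If $s\ge48\kappa\|r\|_{L^{j+1}(\nu)}$ and $s\ge24\kappa\gamma$, then
$$E[R;\,|f|>s]\le12e^{-j\omega(\kappa)}+3\cdot2^{-j}s+5\gamma.$$

**Proof.** We may assume $s\le1$, since $|f|\le1$. Put
$$\Delta=\frac{s}{6\kappa},\qquad Z=|r|\,(4|r|/\Delta)^j.$$
Then $\Delta\ge4\gamma$, $E|r|\le\Delta/8$ and $E[Z]\le2^{-j}\Delta/8$.

Fix a cell $G$. If it lies in $\{H\le0\}$, change the signs of $f,H,h,r$. This does not affect (2). We may thus assume that on $G$ we have $R=f^-$ and $a-\gamma\le H\le a$, where $\gamma\le a\le1$. Put
$$l=\min\{(a-\Delta)/\kappa,\ a-\Delta\},\qquad w=a+\Delta-l.$$
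Then $a\in[l,l+w]$, and
$$l\ge a/\kappa-\Delta,\qquad2\Delta\le w\le a(1-1/\kappa)+2\Delta.\tag{3}$$

Let $T_j$ be the Chebyshev polynomial of degree $j$. We use the test function
$$\phi=T_j\big((2h-2l-w)/w\big).$$
The argument of $T_j$ is affine in the $\psi_k$, and its coefficients have absolute sum at most $2B/\gamma$. The coefficients of $T_j$ have absolute sum at most $3^j$. So $\phi=\langle\beta,\Phi\rangle$ with $|\beta|\le\Gamma$. With $W=(f-H)\phi-\gamma|\phi|$, inequality (2) gives
$$E[uW;G]\le\gamma^2.\tag{4}$$

First consider a point of $G$ at which $h$ lies at distance $t>0$ from $[l,l+w]$.

- If $h=l+w+t$, then $\phi>0$ and $\xi h\ge a+\Delta+t$.
- If $h=l-t$, then $\phi<0$, because $j$ is odd. Moreover $\xi h\le a-\Delta-t$. This follows from $\xi h\le\kappa h$ when $h\ge0$, and from $\xi h\le h$ when $h<0$.

In both cases
$$W\ge|\phi|\,(t+\Delta/2-|r|),\qquad|\phi|=T_j(1+2t/w)\le(2+4t/w)^j.$$
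If $W<0$, then $|r|>t+\Delta/2$, and so $2+4t/w\le4|r|/\Delta$. Hence
$$W\ge-Z\quad\text{on }G\cap\{h\notin[l,l+w]\}.\tag{5}$$

Next let $G'=G\cap\{f<-s,\ |r|\le|f|/2\}$. On $G'$ we have $\xi h\le f/2<-3\kappa\Delta$, and so $h<-3\Delta$. By (3), $h$ lies to the left of $l$, at a distance
$$t\ge a/\kappa+2\Delta.$$
Since $H\ge0$ and $|f|\ge2\gamma$ there, we get
$$W\ge\tfrac12T_j(1+2t/w)\,R\quad\text{on }G'.\tag{6}$$
It remains to bound $W$ where $h\in[l,l+w]$. There $|\phi|\le1$.

Case 1. Suppose that $a(1-1/\kappa)\ge2\Delta$.

Then $w\le2a(1-1/\kappa)$. On $G'$ we have $1+2t/w\ge\kappa/(\kappa-1)$, and so $T_j(1+2t/w)\ge\cosh(j\omega(\kappa))$. Where $h\in[l,l+w]$ we use $W\ge-3$. Now (4), (5) and (6) give
$$E[uR;G']\le2\gamma^2+2E[Z;G]+12e^{-j\omega(\kappa)}\nu(G).$$

Case 2. Suppose that $a(1-1/\kappa)<2\Delta$.

Then $w\le4\Delta$. On $G'$ we have $T_j(1+2t/w)\ge T_j(2)\ge2^j$. Where $h\in[l,l+w]$ we have
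$$|\xi h-a|\le\kappa w+(\kappa-1)a\le6\kappa\Delta=s,$$
and so $W\ge-(s+|r|+2\gamma)$. This gives
$$E[uR;G']\le2\gamma^2+2E[Z;G]+2^{1-j}E[s+|r|+2\gamma;G].$$

Finally, consider a point with $R>0$ and $|f|>s$ that belongs to none of the sets $G'$. There $|r|>|f|/2>3\kappa\Delta$, and so $R\le2Z$. We sum over the $2/\gamma$ cells and use $E[(1-u)R]\le\gamma$. The result is
$$E[R;|f|>s]\le5\gamma+12e^{-j\omega(\kappa)}+4E[Z]+2^{1-j}(s+5\Delta/8).$$
The last two terms add up to at most $2^{1-j}(s+\Delta)\le3\cdot2^{-j}s$. ∎

The next two lemmas serve the lower bounds. We give $\{-1,1\}^k$ the uniform measure. Let $\Pi$ be the orthogonal projection onto the polynomials of degree at most $k/40$.

**Lemma 5** Let $k\ge40$. Let $G\subset\{-1,1\}^k$ have measure at most $2e^{-k/8}$, and let $\|\Pi\varphi_0\|_2\le3e^{-k/16}$. Then there is a function $\chi$ that vanishes on $G$ and satisfies
$$|\chi|\le6e^{-k/30},\qquad\Pi(\varphi_0+\chi)=0.$$

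**Proof.** Bonami's inequality states that $\|q\|_4\le3^{j/2}\|q\|_2$ for a polynomial $q$ of degree at most $j$ on the cube [22, Chapter 9]. With Hölder's inequality it gives $\|q\|_2\le3^j\|q\|_1$.

Let $q$ be in the range of $\Pi$. Since $3^{k/40}e^{-k/16}\le e^{-k/30}$, the Cauchy–Schwarz inequality gives
$$E[|q|;G]\le\sqrt2\,e^{-k/30}\|q\|_1\le\tfrac12\|q\|_1.$$
Therefore
$$|E[\varphi_0q]|\le3e^{-k/30}\|q\|_1\le6e^{-k/30}E[|q|;G^c].$$
By the Hahn–Banach theorem, the functional $q\mapsto-E[\varphi_0q]$ extends to $L^1(G^c)$ with norm at most $6e^{-k/30}$. Let $\chi$ represent this extension. ∎

For $f:\{-1,1\}^D\to[-1/2,1/2]$, let $\mathcal M(f)$ be the following model with $N=1$. The state $X_0$ is uniform on $\{-1,1\}^D$, and $g_0=1/2$. The state $X_1$ lies in $\{0,1\}$, with $P(X_1=1\mid X_0)=1/2-f(X_0)$, and $g_1(X_1)=X_1$. Here $D_0$ is the whole cube and $f_0=f_0^*=f$.

A *statistical query method* [17] with $Q$ queries and tolerance $\tau'$ sees the model only as follows. It chooses, adaptively and possibly at random, at most $Q$ functions $q(X_0,X_1)$ with values in $[-1,1]$. For each of them it receives a number within $\tau'$ of $E[q]$. Its computing time is not restricted. It *solves* a family of models to accuracy $\varepsilon$ if, for every model of the family and every admissible way of answering, it returns a rule with loss at most $\varepsilon$ with probability at least $2/3$.

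**Lemma 6** Let $a>0$ and $\varphi:\{-1,1\}^k\to[-1,1]$ satisfy
$$\Pi\varphi=0,\qquad|a+\varphi|\le1/2,\qquad E[(a+\varphi)^-]>2\varepsilon.$$
Suppose that $D\ge k^2$ and $\varepsilon^{-2}k^{-k/40}\le1/6$. For $S\subset\{1,\dots,D\}$ with $|S|=k$, put $\varphi_S(x)=\varphi((x_i)_{i\in S})$. Then a method that solves all the models $\mathcal M(a+\varphi_S)$ to accuracy $\varepsilon$ has $Q/\tau'^2\ge D^{k/80}/8$.

**Proof.** Choose $S$ uniformly. A fixed set $T$ is contained in $S$ with probability at most $(k/D)^{|T|}\le D^{-|T|/2}$. The Fourier coefficients of $\varphi_S$ are supported on subsets of $S$ with more than $k/40$ elements. So for every function $F$ on $\{-1,1\}^D$, the Cauchy–Schwarz inequality gives
$$E_S\big[E[\varphi_SF]^2\big]\le E_S\sum_{T\subset S,\ |T|>k/40}\hat F(T)^2\le D^{-k/80}\|F\|_2^2.\tag{7}$$

Fix the random choices of the method, and run it with the exact answers for $\mathcal M(a)$. This gives queries and a rule $H_0$ that do not depend on $S$.

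In $\mathcal M(a+\varphi_S)$, the mean of a query $q$ differs from its mean in $\mathcal M(a)$ by $E[\varphi_S(q(\cdot,0)-q(\cdot,1))]$. We give the answer for $\mathcal M(a)$ whenever it is admissible, and the exact answer otherwise. By (7), the run is unchanged except for a fraction $4Q\tau'^{-2}D^{-k/80}$ of the sets $S$.

Since $E[\varphi_S]=0$, the loss of $H_0$ in $\mathcal M(a+\varphi_S)$ is
$$E[(a+\varphi_S)^+]-E[a+\varphi_S;H_0>0]\ge E[(a+\varphi)^-]-\big|E[\varphi_S;H_0>0]\big|.$$
By (7), this exceeds $\varepsilon$ except for a fraction $\varepsilon^{-2}D^{-k/80}\le1/6$ of the sets $S$. Averaging over the random choices, we get $2/3\le4Q\tau'^{-2}D^{-k/80}+1/6$. ∎

## 3 Main Result

Fix $m$, $J$ and $\alpha\in(0,1)$. We construct $H_{N-1},\dots,H_0$ in this order. Given the functions for the dates after $n$, apply the procedure of Section 2 to
$$X=X_n,\qquad Y=1_{D_n}(X_n)\big(g_n(X_n)-g_{\sigma_{n+1}}(X_{\sigma_{n+1}})\big),\qquad\psi_k=1_{D_n}\psi_{n,k}.$$
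Let $H_n$ be its output on $D_n$, and let $H_n=-1$ elsewhere. Each expectation is estimated by an average over
$$L=\big\lceil8M^2\tau^{-2}\log(2NQ_0/\alpha)\big\rceil,\qquad Q_0=2J(1+\tau^{-2})(k_0+2)M^2,$$
new independent paths. We abandon the computation if a count in Lemma 3 is exceeded.

The *cost* is the total number of paths, of evaluations of $g_n$, $\psi_{n,k}$ and $1_{D_n}$, and of arithmetic operations, including comparisons and square roots. The construction does not use $\kappa$.

**Theorem 7** Assume (A1) and (A2).

(1) The cost is bounded by a polynomial, with absolute coefficients and degree, in $\binom{K+m}{m}$, $N$, $J$, $\log B$ and $\log(1/\alpha)$. So is the cost of evaluating $H_n$ at a point.

(2) With probability at least $1-\alpha$, the following holds for all $n<N$, all $\kappa\ge1$ and all positive odd $j\le m$:
$$\int(v_n-U_n)\,d\nu_n\le\int(v_{n+1}-U_{n+1})\,d\nu_{n+1}+120\kappa\,\delta_n(f_n;\kappa,j+1)+12e^{-j\omega(\kappa)}+\frac{65\kappa}{J}.$$

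**Proof.** Since $m\le M$, the numbers $k_0$ and $1/\tau$ are polynomial in $M$, $J$ and $\log B$. At most $Q_0$ scalar expectations are estimated at each date. The value $H_n(x)$ is found by replaying at most $\tau^{-2}$ updates, and each needs polynomially many operations. This proves (1).

Each estimate is an average of independent variables bounded by $2$, conditionally on all paths used before it. By Hoeffding's inequality, its error exceeds $\tau/M$ with probability at most $\alpha/(NQ_0)$. So the hypothesis of Lemma 3 holds at all dates on an event $\Omega_0$ of probability at least $1-\alpha$.

By the Markov property, $E[Y\mid X_n]=1_{D_n}f_n$ at date $n$, conditionally on the paths used for later dates. Thus the function $R$ of Lemma 4 is the function $R_n$ of Lemma 2.

On $\Omega_0$, take any $h\in V_n$ and $1\le\xi\le\kappa$. Let $r=1_{D_n}(f_n-\xi h)$ and $s=48\kappa\|r\|_{L^{j+1}(\nu_n)}+24\kappa\gamma$. Since $R_n\le|f_n|$, Lemma 4 gives
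$$\int R_n\,d\nu_n\le\tfrac52s+12e^{-j\omega(\kappa)}+5\gamma.$$
Take the infimum over $h$ and $\xi$, and integrate the inequality of Lemma 2. This proves (2). ∎

With $\kappa=1$ and $j=1$, the approximation term is a constant times an ordinary $L^2$ distance, as in [18]. For general $\kappa$ we have the following.

**Corollary 8** Assume (A1) and (A2), and let $\kappa\ge1$ and $\varepsilon\in(0,1)$. Let $m$ be the least positive odd integer not less than $\log(24N/\varepsilon)/\omega(\kappa)$, and let $J=\lceil130\kappa N/\varepsilon\rceil$. With probability at least $1-\alpha$, the loss is at most
$$\varepsilon+120\kappa\sum_{n=0}^{N-1}\delta_n(f_n;\kappa,m+1).$$
The cost is polynomial in $K$, $N$, $\kappa$, $1/\varepsilon$, $\log B$, $\log(1/\alpha)$ and
$$(24N/\varepsilon)^{\log(K+1)/\omega(\kappa)}.$$

**Proof.** Sum the inequalities of Theorem 7(2) with $j=m$, and use $\binom{K+m}m\le(K+1)^m$. ∎

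So the cost is quasi-polynomial for each fixed $\kappa$. It is polynomial if $\kappa-1\le(K+1)^{-c}$ for a fixed $c>0$, because $\omega(\kappa)\ge\log(2/(\kappa-1))$.

We now turn to hypotheses on the optimal premium alone. Let $\kappa\ge1$, $\delta\ge0$ and $\Lambda\ge1$.

**(A3)** For each $n<N$ there are $h_n\in V_n$ and a measurable $\xi_n$ with $1\le\xi_n\le\kappa$ such that $|f_n^*-\xi_nh_n|\le\delta$ on $D_n$.

**(A4)** For each $n<N$ we have $P_n(x,\cdot)\le\Lambda\nu_{n+1}$ for $x\in D_n$, and $\nu_n(D_n\cap\{|f_n^*|\le t\})\le\Lambda t$ for $t>0$.

The second part of (A4) is a margin condition of the kind used in [1]. Note that $\Lambda$ may grow with the dimension.

**Theorem 9** Assume (A1), (A2) and (A3).

(1) Assume also (A4) and $0<\delta\le(10^4N\kappa^2\Lambda^2)^{-1}$. Let $m$ be the least odd integer not less than $2\sqrt\kappa\log(30/\delta^2)$, and let $J=\lceil10/\delta^2\rceil$. With probability at least $1-\alpha$, the loss is at most $10^4N\kappa^2\Lambda\delta^2$.

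(2) Assume that $\delta=0$, and let $\varepsilon\in(0,1)$. There are
$$m\le\Big(4\sqrt\kappa\,\log\big(20(49\kappa)^N/\varepsilon\big)\Big)^N\quad\text{and}\quad J\le e^m,$$
depending only on $N$, $\kappa$ and $\varepsilon$, for which the loss is at most $\varepsilon$ with probability at least $1-\alpha$.

If (A3) holds with $\delta=0$ and (A4) holds, then $\delta$ may be chosen freely in (1). Loss $\varepsilon$ is then reached with $m=O(\sqrt\kappa\log(2N\kappa\Lambda/\varepsilon))$.

**Proof.** We work on $\Omega_0$. Put $r_n=1_{D_n}(f_n-\xi_nh_n)$, and note that
$$f_n-f_n^*=P_n(v_{n+1}-U_{n+1}).$$
Both $\omega(\kappa)$ and $\log2$ are at least $1/(2\sqrt\kappa)$. The left side in Lemma 4 vanishes for $s>1$. So, under the conditions of that lemma on $s$ and $j$,
$$\int_{\{|f_n|>s\}}R_n\,d\nu_n\le15e^{-j/(2\sqrt\kappa)}+5\gamma.\tag{8}$$

(1) Let $e_n=\int(v_n-U_n)\,d\nu_n$. We show by backward induction that
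$$e_n\le10^4(N-n)\kappa^2\Lambda\delta^2.$$
If this holds for $n+1$, then $\Lambda e_{n+1}\le\delta$. By (A4), $|f_n-f_n^*|\le\delta$ on $D_n$, and so $|r_n|\le2\delta$.

Take $s=96\kappa\delta$ and $j=m$. The right side of (8) is at most $\delta^2$. On $D_n\cap\{|f_n|\le s\}$ we have $R_n\le s$ and $|f_n^*|\le97\kappa\delta$. By (A4),
$$\int R_n\,d\nu_n\le96\cdot97\,\kappa^2\Lambda\delta^2+\delta^2\le10^4\kappa^2\Lambda\delta^2.$$
Lemma 2 completes the induction.

(2) Put $\varepsilon_0=\varepsilon(49\kappa)^{-N}$ and $\rho=2\sqrt\kappa\log(20/\varepsilon_0)$. Let $q_0=1$. Let $j_n$ be the least odd integer not less than $\rho q_n$, and let $q_{n+1}=j_n+1$. Then $q_n\le q_{n+1}\le2\rho q_n$. Take
$$m=j_{N-1}\le(2\rho)^N,\qquad J=\lceil(20/\varepsilon_0)^{q_{N-1}}\rceil\le e^m.$$

Now let $e_n=\|v_n-U_n\|_{L^{q_n}(\nu_n)}$. Jensen's inequality gives $\|r_n\|_{L^{j_n+1}(\nu_n)}\le e_{n+1}$. Take $j=j_n$ and $s=48\kappa e_{n+1}+24\kappa\gamma$. The right side of (8) is at most $\varepsilon_0^{q_n}$. Since $R_n\le|f_n|\le1$, we get
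$$\|R_n\|_{L^{q_n}(\nu_n)}\le s+\varepsilon_0.$$
Lemma 2 gives $e_n\le49\kappa e_{n+1}+3\kappa\varepsilon_0$. As $e_N=0$, we conclude that $e_0\le(49\kappa)^N\varepsilon_0=\varepsilon$. ∎

Finally we show that the exponent in Corollary 8 cannot be essentially improved by statistical query methods. Take as basis the square-free monomials of degree at most $d$ on $\{-1,1\}^D$. Let $K$ be their number, and let $B=1$. Let $\mathcal C(D,d,\kappa)$ be the family of models $\mathcal M(f)$ with $f=\xi h$ for some $h\in V_0$ and $1\le\xi\le\kappa$.

**Theorem 10** There are absolute constants $c,C>0$ with the following properties.

(1) Let $1<\kappa\le2$, $\varepsilon\le((\kappa-1)/2)^C$ and $D\ge(\log_2(1/\varepsilon))^2$. Let $d$ be the least even integer with $2^{1-d}\le(\kappa-1)/10$. A statistical query method that solves $\mathcal C(D,d,\kappa)$ to accuracy $\varepsilon$ has
$$Q/\tau'^2\ge\tfrac18K^{c\log(1/\varepsilon)/\omega(\kappa)}.$$

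(2) Let $\kappa\ge C$, $\varepsilon=\kappa^{-1/4}/100$ and $D\ge\kappa$. A statistical query method that solves $\mathcal C(D,2,\kappa)$ to accuracy $\varepsilon$ has
$$Q/\tau'^2\ge\tfrac18K^{c\sqrt\kappa}.$$

**Proof.** In both parts we construct a function $f=a+\varphi$ of $k$ coordinates and apply Lemma 6. We use $K\le(D+1)^d\le D^{2d}$.

(1) Put $\eta=(\kappa-1)/10$ and $k=\lceil\log_2(1/\varepsilon)\rceil-3$. Then $D\ge k^2$. For large $C$ we also have $k\ge40$, $6e^{-k/30}\le\eta$ and $\varepsilon^{-2}k^{-k/40}\le1/6$. Let
$$t=\frac1k\sum_{i=1}^kx_i,\qquad G=\{|t|\ge1/2\},\qquad\varphi_0=-2t^d1_G.$$
By Hoeffding's inequality, $G$ has measure at most $2e^{-k/8}$, and so $\|\varphi_0\|_2\le3e^{-k/16}$. Take $\chi$ from Lemma 5 and put
$$a=\tfrac14,\qquad\varphi=\tfrac14(\varphi_0+\chi),\qquad h=\tfrac14(1-\eta)(1-2t^d).$$
The coefficients of $h$ have absolute sum at most $3/4$.

On $G$ we have $f=h/(1-\eta)$. Outside $G$ we have $4f\in[1-\eta,1+\eta]$ and $1-2t^d\in[1-\eta,1]$. Hence $f=\xi h$ with
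$$1\le\xi\le(1+\eta)/(1-\eta)^2\le\kappa.$$
Also $|f|\le1/2$. At the two points with $|t|=1$ we have $f=-1/4$, so $E[f^-]\ge2^{-k-1}>2\varepsilon$.

Lemma 6 gives $Q/\tau'^2\ge K^{k/(160d)}/8$. Since $d$ is at most a constant times $\log(2/(\kappa-1))\le\omega(\kappa)$, assertion (1) follows.

(2) Let $k$ be the largest even integer with $8k^2\le\kappa$. Then $D\ge k^2$. For large $C$ we also have $6e^{-k/30}\le0.06$ and $\varepsilon^{-2}k^{-k/40}\le1/6$. Let $t=\sum_{i=1}^kx_i$, which is even, and put
$$\varphi_0=-\frac4\pi\int_{\pi/4}^{\pi/2}\cos(yt)\,dy.$$
Then $\varphi_0=-1$ when $t=0$. Otherwise $|\varphi_0|=|4\sin(\pi t/4)/(\pi t)|\le2/\pi$.

We have $e^{\sqrt{-1}\,yt}=\prod_i(\cos y+\sqrt{-1}\,x_i\sin y)$. So $\|\Pi e^{\sqrt{-1}\,yt}\|_2^2$ is the probability that a binomial variable with parameters $k$ and $\sin^2y\ge1/2$ is at most $k/40$. This probability is at most $e^{-k/8}$. Hence $\|\Pi\varphi_0\|_2\le e^{-k/16}$.

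Take $\chi$ from Lemma 5 with $G$ empty, and put
$$a=\tfrac15,\qquad\varphi=\tfrac14(\varphi_0+\chi),\qquad h=\frac{t^2-2}{40k^2}.$$
The coefficients of $h$ have absolute sum at most $1$. When $t=0$ we have $4f\in[-0.26,-0.14]$. Otherwise $4f\in[0.1,1.5]$ and $2\le t^2-2\le k^2$. Hence $f=\xi h$ with $1\le\xi\le7.5k^2\le\kappa$.

The set $\{t=0\}$ has measure at least $(2k)^{-1/2}$. So $E[f^-]\ge0.035(2k)^{-1/2}>2\varepsilon$. Lemma 6 gives $Q/\tau'^2\ge K^{k/320}/8$, which implies assertion (2). ∎

Our construction uses the paths only through means of functions bounded by $2$, each to tolerance $\tau/M$. It is therefore a statistical query method. In the range of Theorem 10(1), Corollary 8 and the lower bound have the same exponent up to an absolute constant. In the range of Theorem 10(2), they differ by a factor of order $\log\kappa$ in the exponent.

Theorem 10(2) also shows that the bound on $\xi$ cannot be dropped. Suppose that one knows only that the exercise region is described by the sign of a combination of the basis. Then statistical query methods can require $Q/\tau'^2\ge\frac18K^{c'\varepsilon^{-2}}$, with an absolute $c'>0$.

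Two questions remain open. We do not know the cost under (A3) alone when $N$ grows. We also have no lower bound for methods outside the statistical query model.
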